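# The critical switching cost in sequential tracking under Brownian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with finitely many values is observed in independent Brownian noise. An observer tracks it, paying for the time spent in error and for each change of the estimate. For a symmetric two-state Markov signal, the switching cost above which one should never switch is known not to depend on the noise level. We prove that, with discounting, this critical cost equals its noiseless value for every law of the signal if and only if the values of the signal are in convex position. On the line this means that there are two values. The same criterion holds for the long-run average cost, both for stationary signals with uniform marginals and finite jump rate, and in a minimax setting. In particular, at any known noise level, a single rule beats blind guessing by a fixed margin on all two-valued paths with jump rate at most $\lambda$ exactly when the switching cost is below $1/(2\lambda)$. This threshold drops if the signal may react to the noise.

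## 1. Introduction

This paper is about deciding whether a hidden signal is worth tracking at all. The signal is the drift of an observed Brownian motion. The observer maintains an estimate of its current value, and pays both for being wrong and for changing the estimate. When changes are expensive enough, it is best to ignore the observations. We call the switching cost at which this happens *critical*.

Muravlev, Urusov and Zhitlukhin [10] solved the tracking problem for a symmetric two-state Markov signal with jump intensity $\lambda$ and discount rate $\alpha$. Their optimal thresholds depend on the signal-to-noise ratio $\mu$ through a non-elementary function. Their critical cost, however, is $(2\lambda+\alpha)^{-1}$. It does not contain $\mu$, and it is the same as for an observer who sees the signal exactly. We ask which feature of the model is responsible for this.

The answer involves neither the Markov property nor symmetry. For signals independent of the noise, what matters is that no value of the signal is a convex combination of the others. Under this condition the discounted critical cost equals its noiseless value for every law of the signal, and we give a formula for it. The equality also holds for the long-run average cost of stationary signals with uniform marginals and finite jump rate. It even holds when the observer has no model of the signal and knows only a bound on its jump rate. Without the condition all three statements fail, at every noise level. Independence is needed too: for two-valued signals that may react to the noise, we find a strictly smaller minimax threshold. We determine critical costs only, and not optimal rules below them.

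The main proof does not use a free-boundary problem, since a general signal has no finite-dimensional filter. We show instead that a noisy observer can reproduce a small fixed fraction of the advantage of a noiseless one, simultaneously on all paths. Rare large increments of the observation reveal the signal almost without error. The difficulty is that the remaining errors accumulate over the long waits between such increments. We remove them with a second, much finer estimator whose expected size is small.

The closest earlier work is [10]. Gapeev [6] treats asymmetric two-state Markov signals under a different criterion, Bayraktar and Ludkovski [2] treat hidden Markov chains with point process observations, and Zhitlukhin [14] treats a drift that never changes. All these papers rely on a known Markov model. Filtering of individual sequences is studied by Weissman et al. [12], who compete with a class of filters that see the same noisy data. Our comparison is with an observer who sees no noise.

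Acting only on rare and nearly conclusive observations is an old idea, found in erasure decoding [5] and in testing with finite memory [7]. Kim and Obara [9] show that, in static decision problems, one experiment secures a fixed fraction of the value of another exactly when it is more informative conditionally on an uninformative event. They also study stopping problems with a hidden Markov state. Our Proposition 1 is an approximate relation of this kind on path space. The auxiliary result on reacting signals uses a reflected log-likelihood ratio, in the spirit of the simplified filter of Khasminskii and Lazareva [8]. Its least favourable signal changes only at the barriers, as in the proofs of CUSUM optimality by Ritov [11] and Beibel [3].

Section 2 defines the critical costs. Section 3 states the results and gives examples. The main theorem is proved in Section 4, and reacting signals are treated in the appendix.

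## 2. The problem

Fix a set $S\subset\mathbb R^d$ of $m\ge2$ points. Let $D$ be the set of right-continuous step functions $x\colon[0,\infty)\to S$ whose number $N_t(x)$ of jumps in $(0,t]$ is finite for every $t$. A *signal* is a process $\theta$ with paths in $D$ that is independent of a standard $d$-dimensional Brownian motion $W$. Its *jump rate* is $\lambda(\theta)=\limsup_{T\to\infty}T^{-1}\mathsf EN_T(\theta)$. For a known $\mu\in(0,\infty)$ one observes
$$
X_t=\mu\int_0^t\theta_r\,dr+W_t .
$$
The symbols $\mathsf P_x,\mathsf E_x$ refer to the non-random signal $\theta=x$. The right-continuous filtrations generated by $X$ and $\theta$ are denoted by $(\mathcal F_t)$ and $(\mathcal G_t)$.

A *control* is an $(\mathcal F_t)$-adapted functional $A$ of the observed path, with paths in $D$ and a non-random initial value $A_{0-}$. No external randomisation is allowed. We write $\mu=\infty$ for the noiseless problem, in which controls are $(\mathcal G_t)$-adapted.

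Let $c_1>0$ and $c_2\ge0$. As in [10], switching to $b$ while the signal equals $s$ costs $\kappa(b,s)=c_1+c_2I(b\ne s)$. Put $\bar\kappa=c_1+c_2$. The cost up to time $T$ is
$$
C_T(A,\theta)=\int_0^TI(A_t\ne\theta_t)\,dt+\sum_{0\le t\le T}I(A_t\ne A_{t-})\,\kappa(A_t,\theta_t).
$$
The discounted cost, for $\alpha>0$, and the long-run average cost are
$$
J_\alpha(A,\theta)=\mathsf E\int_{[0,\infty)}e^{-\alpha t}\,dC_t,\qquad
J_0(A,\theta)=\limsup_{T\to\infty}\frac1T\,\mathsf EC_T .
$$
A blind uniform guess has average cost $v=1-1/m$.

We keep $c_2$ fixed and define three critical values of $c_1$, with $\inf\emptyset=\infty$.

* For any signal, $c^*_\alpha(\theta,\mu)$ is the infimum of those $c_1$ for which, for every $a\in S$, the constant control $a$ minimises $J_\alpha$ among controls with $A_{0-}=a$.
* Call a signal *balanced* if it is stationary, $\theta_0$ is uniform on $S$, and $\lambda(\theta)<\infty$. Every constant control then has $J_0=v$. For such a signal, $c_0^*(\theta,\mu)$ is the infimum of those $c_1$ for which $\inf_AJ_0(A,\theta)\ge v$.
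* For $\lambda>0$, $\hat c(\lambda,\mu)$ is the infimum of those $c_1$ for which $\inf_A\sup_{\theta:\,\lambda(\theta)\le\lambda}J_0(A,\theta)\ge v$.

Each of these properties is preserved when $c_1$ increases. The noiseless control $A=\theta$ has $J_0=c_1\lambda(\theta)$, so
$$
c_0^*(\theta,\infty)\ge v/\lambda(\theta),\qquad \hat c(\lambda,\infty)\ge v/\lambda. \tag{1}
$$

We say that $S$ is in *convex position* if no point of $S$ is a convex combination of the others. This holds for every finite subset of a sphere, for example $\{-1,1\}^d$. For $d=1$ it holds only when $m=2$.

## 3. Solution of the problem

### 3.1. Main result

We write $|\cdot|$ for the $\ell^1$ norm, $e_s$ for the unit vectors of $\mathbb R^S$, and $u$ for the uniform probability vector. For an interval $\Lambda$, let $\pi_\Lambda(x)\in\mathbb R^S$ be the vector of the fractions of $\Lambda$ that $x$ spends in each state.

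A function $F\colon D\to\mathbb R^l$ is *regular on $[0,t]$* if, for some constant $K_F$,
$$
|F(x)-F(x')|\le K_F\int_0^tI(x_r\ne x'_r)\,dr,\qquad x,x'\in D .
$$
A *statistic on $[0,t]$* is a bounded Borel function of finitely many increments of $X$ within $[0,t]$.

**Proposition 1.** *Let $S$ be in convex position, $F$ regular on $[0,t]$, and $\varepsilon>0$. There is a statistic $Z$ on $[0,t]$, whose values are nonnegative linear combinations of values of $F$, with the following properties.*

*(a) The function $x\mapsto\mathsf E_xZ$ is regular on $[0,t]$, and $|\mathsf E_xZ|\le\sup|F|$.*

*(b) For all $x\in D$ and all sublinear 1-Lipschitz functions $\ell\colon\mathbb R^l\to\mathbb R$,*
$$
|\mathsf E_xZ-F(x)|\le\varepsilon(1+N_t(x)),\qquad
\mathsf E_x\ell(Z)\le\ell(F(x))+\varepsilon(1+N_t(x)).
$$

The second inequality in (b) is the important one. It says that $Z$ almost attains equality in Jensen's inequality, however strong the noise is.

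The discounted benefit of replacing the estimate $a$ by $b$ forever at time $t$ is
$$
R_t(a,b)=\int_0^\infty e^{-\alpha r}\bigl(I(\theta_{t+r}=b)-I(\theta_{t+r}=a)\bigr)\,dr .
$$
Define
$$
\bar c(\theta)=\sup_{t\ge0}\ \max_{a\in S}\ \operatorname{ess\,sup}\ \mathsf E\bigl(R_t(a,\theta_t)\mid\mathcal G_t\bigr). \tag{2}
$$

**Theorem 1.** *Fix $\mu\in(0,\infty)$, $\alpha>0$ and $c_2\ge0$.*

*(i) Suppose $S$ is in convex position. Then:*

* *(a) for every signal, $c^*_\alpha(\theta,\mu)=c^*_\alpha(\theta,\infty)=\bar c(\theta)$;*
* *(b) for every balanced signal, $c_0^*(\theta,\mu)=c_0^*(\theta,\infty)$;*
* *(c) for every $\lambda>0$, $\hat c(\lambda,\mu)=\hat c(\lambda,\infty)=v/\lambda$.*

*Moreover, if $c_1\lambda<v$, there are a control $A$ and $\varepsilon_0>0$ such that every $x\in D$ with $\limsup_TN_T(x)/T\le\lambda$ satisfies*
$$
\limsup_{T\to\infty}\frac1TC_T(A,x)\le v-\varepsilon_0\qquad\mathsf P_x\text{-a.s.} \tag{3}
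$$

*(ii) Suppose $S$ is not in convex position. Then for every $\lambda>0$ there is a balanced Markov signal $\theta$ with jump rate $\lambda$ such that*
$$
c_\alpha^*(\theta,\mu)<c_\alpha^*(\theta,\infty),\qquad
\hat c(\lambda,\mu)\le c_0^*(\theta,\mu)<\frac v\lambda=\hat c(\lambda,\infty)\le c_0^*(\theta,\infty).
$$

**Remark 1.** Noise does reduce the amount that tracking saves. The margin $\varepsilon_0$ produced by the proof is extremely small for small $\mu$, and we do not determine its best order.

### 3.2. Construction of the controls

A control that is only slightly better than blind guessing has conditional law $u+\rho z_t$, where $\rho$ is small and $z_t$ lies in the space $\mathbb R_0^S$ of vectors with zero sum. This motivates the following definitions. Put
$$
\ell(z,s)=\sum_{b\in S}z(b)^+\kappa(b,s).
$$
For a right-continuous step function $z\colon[0,T]\to\mathbb R_0^S$ with $z_0=z_T=0$, its *gain* on $x$ is
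$$
\int_0^Tz_t(x_t)\,dt-\sum_{0<t\le T}\ell(z_t-z_{t-},x_t). \tag{4}
$$

A *plan* consists of a step $\delta>0$, a period $T_0=k\delta$, and functions $G_0,\dots,G_k\colon D\to\mathbb R^S_0$ such that $G_0=G_k=0$ and $G_j$ is regular on $[0,j\delta]$. Let $\Gamma(x)$ be the gain on $x$ of $z_t=G_{\lfloor t/\delta\rfloor}(x)$, $t\le T_0$. Write $x^i$ for the shifted path $t\mapsto x_{iT_0+t}$.

A plan uses the signal itself. The next result transfers its gain to a noisy observer.

**Proposition 2.** *Let $S$ be in convex position. For every plan and $\varepsilon>0$ there are $\rho>0$ and a control $A$, switching only at multiples of $\delta$, such that for every $x\in D$, $\mathsf P_x$-a.s. as $n\to\infty$,*
$$
C_{nT_0}(A,x)\le vnT_0-\rho\Bigl[\sum_{i<n}\Gamma(x^i)-\varepsilon\bigl(n+N_{nT_0}(x)\bigr)\Bigr]+o(n). \tag{5}
$$
*For every signal with finite jump rate, this control satisfies*
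$$
J_0(A,\theta)\le v-\rho\Bigl[\liminf_{n\to\infty}\frac1{nT_0}\sum_{i<n}\mathsf E\,\Gamma(\theta^i)-\varepsilon\bigl(T_0^{-1}+\lambda(\theta)\bigr)\Bigr]. \tag{6}
$$

### 3.3. Two-state signals

Let $S=\{-1,1\}$. For a Markov signal with jump intensities $\lambda_+$ and $\lambda_-$, formula (2) gives
$$
c_\alpha^*(\theta,\mu)=\frac{\alpha+|\lambda_+-\lambda_-|}{\alpha(\alpha+\lambda_++\lambda_-)} .
$$
For $\lambda_+=\lambda_-$ this is the value found in [10].

Next let the holding times of $\theta$ be independent copies of a positive random variable $\zeta$. Put $\phi(t)=\mathsf E(e^{-\alpha(\zeta-t)}\mid\zeta>t)$ whenever $\mathsf P(\zeta>t)>0$. Conditioning on the next jump in (2) gives, for every $\mu$,
$$
c_\alpha^*(\theta,\mu)=\frac1\alpha\Bigl(1-\frac{2\inf_t\phi(t)}{1+\phi(0)}\Bigr).
$$

Suppose now that $\mathsf E\zeta<\infty$ and that $\mathsf E(\zeta-t\mid\zeta>t)$ is unbounded, as for Pareto tails. Take the stationary version of this signal. A noiseless observer can stay at $-1$, except during the part of each run of $+1$ that comes after age $t$. For large $t$ this beats a constant control. Hence $c_0^*(\theta,\mu)=\infty$: such a signal is worth tracking at every switching cost and every noise level.

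Finally, we drop independence. Call a process $\theta$ with paths in $D$ a *reacting signal* if it is adapted to a filtration in which $W$ is a Brownian motion. Define $\tilde c(\lambda,\mu)$ in the same way as $\hat c(\lambda,\mu)$, with the supremum taken over reacting signals.

**Theorem 2.** *Let $S=\{-1,1\}$, $c_2=0$ and $\mu\in(0,\infty)$. If $h>0$ solves $h+\sinh h=\mu^2/\lambda$, then*
$$
\tilde c(\lambda,\mu)=\frac{\sinh h-h}{2\mu^2}=\frac1{2\lambda}-\frac h{\mu^2}.
$$

Thus $\tilde c\sim\mu^4/(96\lambda^3)$ as $\mu\to0$, whereas $\hat c=1/(2\lambda)$ for all $\mu$. For the values $\lambda=1/4$, $\mu=1$ used in the example of [10], we get $\hat c=2$ and $\tilde c\approx0.39$. In particular, Theorem 1(i)(c) cannot follow from a verification argument that applies to all reacting signals.

## 4. Proofs

### 4.1. Proofs of the auxiliary results

*Proof of Proposition 1.* We first estimate $\pi_\Lambda$. Let $N_\Lambda(x)$ be the number of jumps of $x$ in the interior of $\Lambda$. We claim that for each $\varepsilon'>0$ there is a statistic $\xi\in[0,\infty)^S$, using only increments within $\Lambda$, such that
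$$
|\mathsf E_x\xi|\le1,\qquad|\mathsf E_x\xi-\pi_\Lambda(x)|\le\varepsilon'(1+N_\Lambda(x)),\qquad x\in D. \tag{7}
$$

By convex position there are unit vectors $\mathbf n_s\in\mathbb R^d$ and $g>0$ with $\langle\mathbf n_s,s-s'\rangle\ge g$ for all $s'\ne s$. Divide $\Lambda$ into $L\ge2/\varepsilon'$ pieces of equal length $\eta$. Let $\bar\Phi$ be the standard normal tail, and put
$$
\epsilon_y=\bar\Phi(y+\mu g\sqrt\eta/2)/\bar\Phi(y).
$$
Since $\epsilon_y\to0$ as $y\to\infty$, we can fix $y$ with $2m\epsilon_y\le\varepsilon'$. For a piece on which $X$ has increment $\Delta X$, set
$$
\chi(s)=\frac{I\bigl(\langle\mathbf n_s,\Delta X-\mu\eta s\rangle>y\sqrt\eta\bigr)}{(1+m\epsilon_y)\bar\Phi(y)} .
$$
If $\bar x$ is the average of $x$ over the piece, the event in the numerator has probability $\bar\Phi(y+\mu\sqrt\eta\langle\mathbf n_s,s-\bar x\rangle)$. This is at most $\bar\Phi(y)$. It is at most $\epsilon_y\bar\Phi(y)$ unless $x$ spends more than half of the piece in $s$, which can happen for only one $s$. Hence $|\mathsf E_x\chi|\le1$.

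If $x\equiv s$ inside the piece, then $\mathsf E_x\chi(s)=(1+m\epsilon_y)^{-1}$, so $|\mathsf E_x\chi-e_s|\le2m\epsilon_y$. There are at most $N_\Lambda(x)$ pieces inside which $x$ is not constant, and on each of them the error is at most 2. So the average $\xi$ of the $L$ vectors $\chi$ satisfies (7).

Now divide $[0,t]$ into $n$ equal intervals $\Lambda_1,\dots,\Lambda_n$, with statistics $\xi_1,\dots,\xi_n$ as in (7). For $\mathbf s\in S^n$, let $x^{\mathbf s}\in D$ be a path equal to $s_i$ inside $\Lambda_i$. Define
$$
\Xi(\mathbf s)=\prod_{i=1}^n\xi_i(s_i),\qquad Z=\sum_{\mathbf s\in S^n}\Xi(\mathbf s)F(x^{\mathbf s}).
$$
The $\xi_i$ are independent under $\mathsf P_x$, so $|\mathsf E_x\Xi|\le1$. Replacing one factor at a time shows that $\mathsf E_x\Xi$ is within $\varepsilon'(n+N_t(x))$ of the product measure $\bigotimes_i\pi_{\Lambda_i}(x)$. If this measure charges $\mathbf s$, then $x^{\mathbf s}$ agrees with $x$ inside all but at most $N_t(x)$ of the intervals. Therefore every 1-Lipschitz map $\psi$ with $\psi(0)=0$ satisfies
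$$
\Bigl|\sum_{\mathbf s}\mathsf E_x\Xi(\mathbf s)\,\psi(F(x^{\mathbf s}))-\psi(F(x))\Bigr|
\le\frac{K_Ft}nN_t(x)+\varepsilon'(n+N_t(x))\sup|F| .
$$
Choose $n$, and then $\varepsilon'$, so that the right side is at most $\varepsilon(1+N_t(x))$ for all $x$. Taking $\psi$ to be the identity gives the first inequality of (b). The second follows by taking $\psi=\ell$, because $\ell(Z)\le\sum_{\mathbf s}\Xi(\mathbf s)\ell(F(x^{\mathbf s}))$.

The bound in (a) follows from $|\mathsf E_x\Xi|\le1$. Finally, $Z$ is a bounded function of a Gaussian vector with a fixed nondegenerate covariance. Its expectation is therefore Lipschitz in the mean of that vector, and this mean is a regular function of $x$. ∎

*Proof of Proposition 2.* The construction has four steps.

*Step 1: two levels of estimation.* Put $F_j=G_j-G_{j-1}$ and $\nu(x)=1+N_{T_0}(x)$. Define $\varepsilon_1$ by
$$
\bigl(kT_0+(6k+1)\bar\kappa\bigr)\varepsilon_1=\varepsilon/2 .
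$$
Let $Z_j'$ be the statistic on $[0,j\delta]$ given by Proposition 1 for $F_j$ with accuracy $\varepsilon_1$. Next choose an integer $n_0\ge1$ such that
$$
m\sup|Z_1'+\dots+Z_k'|\le\varepsilon_1\sqrt{n_0}. \tag{8}
$$
The error $F_j(x)-\mathsf E_xZ'_j$ is regular on $[0,j\delta]$, and its norm is at most $\varepsilon_1\nu(x)$. Apply Proposition 1 to this error with accuracy $\varepsilon_1/n_0$. Call the result $Z_j''$, and put $Z_j=Z_j'+Z_j''$.

All these statistics take values in $\mathbb R_0^S$. The functions $|\cdot|$ and $\ell(\cdot,s)/\bar\kappa$ are sublinear and 1-Lipschitz, so for all $x$ and $s$,
$$
|\mathsf E_xZ_j-F_j|\le\frac{\varepsilon_1\nu}{n_0},\qquad
\mathsf E_x|Z_j''|\le2\varepsilon_1\nu,\qquad
\mathsf E_x\ell(Z_j,s)\le\ell(F_j,s)+3\bar\kappa\varepsilon_1\nu . \tag{9}
$$
The order of these choices matters. The variance of $Z_j''$ may be far too large for averaging over $n_0$ periods, but only its first absolute moment will be used.

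*Step 2: one round.* A *round* consists of $n_0$ periods. For $0\le i<n_0$, let $Z_{ij}=Z_{ij}'+Z_{ij}''$ be $Z_j$ computed from the increments of $X$ after time $iT_0$. Let $z$ start at zero and jump by $Z_{ij}$ at time $iT_0+j\delta$. At time $n_0T_0$ let it also jump by $-\Sigma$, where $\Sigma=\sum_{i,j}Z_{ij}$, so that it returns to zero. Put
$$
\bar\nu=\sum_{i<n_0}\nu(x^i)=n_0+N_{n_0T_0}(x).
$$
We compare the expected gain of $z$ with $\sum_{i<n_0}\Gamma(x^i)$.

The $F_j$ sum to zero over each period. By (9), for $0\le j<k$ and $t\in[iT_0+j\delta,\,iT_0+(j+1)\delta)$,
$$
|\mathsf E_xz_t-G_j(x^i)|\le k\varepsilon_1\bar\nu/n_0 .
$$
So the loss in the integral in (4) is at most $kT_0\varepsilon_1\bar\nu$. The jumps $Z_{ij}$ cause a loss of at most $3k\bar\kappa\varepsilon_1\bar\nu$, again by (9). By sublinearity, the last jump causes a further loss of at most $\bar\kappa\,\mathsf E_x|\Sigma|$.

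Write $\Sigma=\Sigma'+\Sigma''$ according to the two levels. The contributions of different periods to $\Sigma'$ are independent, so (8) gives $\mathsf E_x|\Sigma'-\mathsf E_x\Sigma'|\le\varepsilon_1n_0$. Thus
$$
\mathsf E_x|\Sigma|\le|\mathsf E_x\Sigma'|+\mathsf E_x|\Sigma'-\mathsf E_x\Sigma'|+\mathsf E_x|\Sigma''|\le(k+1+2k)\,\varepsilon_1\bar\nu .
$$
Altogether, the expected gain of $z$ over the round is at least
$$
\sum_{i<n_0}\Gamma(x^i)-\frac\varepsilon2\,\bar\nu. \tag{10}
$$

*Step 3: a randomised control.* Repeat the rounds indefinitely. The process $z$ is bounded by a constant, so there is $\rho>0$ such that $q_t=u+\rho z_t$ is always a strictly positive probability vector.

We realise $q$ by the coupling that is standard in online algorithms (see, e.g., [4]), using auxiliary independent uniform variables. Draw $A_0$ uniformly. When $q$ changes to $q'$, let $A$ leave its state $s$ with probability $(q(s)-q'(s))^+/q(s)$. If it leaves, let it go to $b$ with probability proportional to $(q'(b)-q(b))^+$. By induction, given $X$, the law of $A_t$ is $q_t$, and the probability of a switch into $b$ at time $t$ is $(q_t(b)-q_{t-}(b))^+$. Hence the expected cost of a round is $vn_0T_0$ minus $\rho$ times the expected gain of $z$.

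Group the rounds into *sessions* of $n_1$ rounds, where $\bar\kappa\le\rho\varepsilon n_0n_1/2$. Redraw $A$ uniformly at the start of each session. This adds at most $\bar\kappa$ per session. Apart from this addition, the costs of different sessions are independent under $\mathsf P_x$ and uniformly bounded. The strong law of large numbers and (10) give (5) at the ends of sessions. The cost of a session and the function $\Gamma$ are bounded, and $N_t(x)$ is nondecreasing, so (5) holds along all $n$.

*Step 4: removing the randomisation.* Keep $A$ constant on $[0,T_0)$ and start the construction at time $T_0$. Let $U$ be $\bar\Phi$ applied to the first coordinate of $X_{T_0}$, and generate all the auxiliary variables from the binary digits of $U$. Under each $\mathsf P_x$, the variable $U$ is independent of the later increments of $X$, and its law is equivalent to the uniform law. Almost sure statements are therefore preserved, and (5) holds for this non-randomised control.

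To obtain (6), consider the positive part of the difference between the two sides of (5), with $o(n)$ omitted. After division by $n$, it is bounded uniformly in $x$ and $n$, and it tends to zero almost surely. Since $\theta$ is independent of $W$, bounded convergence applies. Monotonicity of $C_T$ in $T$ then gives (6). ∎

### 4.2. Proof of the main theorem

We will use the following approximation property.

**(A)** *Let $Y$ be a $\mathcal G_t$-measurable random vector with finitely many values, and let $t'>t$. Then $Y$ is an $L^1$ limit of variables $F(\theta)$, where $F$ is regular on $[0,t']$ and takes values in the convex hull of the values of $Y$.*

Indeed, $Y$ is an $L^1$ limit of variables $f(\theta_{t_1},\dots,\theta_{t_n})$, where $t_i<t'$ and $f$ takes only values of $Y$. For small $\eta$ the function $\sum_{\mathbf s}f(\mathbf s)\prod_i\pi_{[t_i,t_i+\eta]}(x)(s_i)$ is regular on $[0,t']$. By right-continuity it tends to $f(x_{t_1},\dots,x_{t_n})$ as $\eta\to0$.

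For a control $A$, let $\tau_n$ be the time of its $n$th switch, made from $a_n$ to $b_n$. Discounted quantities are set to zero at infinite times.

**1.** We first show that $c_\alpha^*(\theta,\mu)\le\bar c(\theta)$ for every $S$ and every $\mu\le\infty$. Let $A_{0-}=a$, and let $A^{(n)}$ be $A$ frozen after its $n$th switch. Then
$$
J_\alpha(A^{(n)},\theta)-J_\alpha(a,\theta)=\sum_{i\le n}\mathsf E\,e^{-\alpha\tau_i}\bigl(\kappa(b_i,\theta_{\tau_i})-R_{\tau_i}(a_i,b_i)\bigr).
$$
Also $J_\alpha(A^{(n)},\theta)\to J_\alpha(A,\theta)$, by dominated convergence for the running cost and monotone convergence for the switching cost. Splitting according to the values of $(a_i,b_i)$, we see that all constant controls are optimal if
$$
\mathsf E\,e^{-\alpha\tau}(R_\tau(a,b)-c_1)\le0 \tag{11}
$$
for all $a\ne b$ and all stopping times $\tau$ of the observed filtration.

Let $c_1\ge\bar c(\theta)$, and put $\sigma=\inf\{t\ge\tau:\theta_t=b\}$. Since $\theta\ne b$ on $[\tau,\sigma)$, replacing $\tau$ by $\sigma$ can only increase the random variable in (11). Let $\sigma_n=2^{-n}(\lfloor2^n\sigma\rfloor+1)$. The event $\{\sigma_n=t,\ \theta_t=b\}$ belongs to the $\sigma$-field generated by $\mathcal G_t$ and $W$. By independence and (2),
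$$
\mathsf E\,e^{-\alpha\sigma_n}I(\theta_{\sigma_n}=b)\,(R_{\sigma_n}(a,b)-c_1)\le0 .
$$
Letting $n\to\infty$ and using right-continuity proves (11).

**2.** Let $c_1<\bar c(\theta)$. Then there are $t$, $a\ne b$, and an event $H\in\mathcal G_t$ contained in $\{\theta_t=b\}$, such that
$$
\mathsf E\,I_HY_t>0,\qquad\text{where }Y_r=R_r(a,b)-\kappa(b,\theta_r).
$$
Switching from $a$ to $b$ at time $t$ on $H$ improves on the constant control $a$. Hence $c^*_\alpha(\theta,\infty)=\bar c(\theta)$ for every $S$.

Now let $S$ be in convex position. The process $Y$ is bounded and right-continuous, so $\mathsf EI_HY_{t'}>0$ for some $t'>t$. By (A), $\mathsf EF(\theta)Y_{t'}>0$ for some $F\colon D\to[0,1]$ regular on $[0,t']$. Let $Z\ge0$ be given by Proposition 1 for $F$ with accuracy $\varepsilon$. As $\varepsilon\to0$, the functions $\mathsf E_xZ$ converge boundedly to $F(x)$. Since $Y_{t'}$ is a function of $\theta$, it follows that $\mathsf EZY_{t'}>0$ for small $\varepsilon$.

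As $Z=\int_0^\infty I(Z>y)\,dy$, there is $y$ with $\mathsf EI(Z>y)Y_{t'}>0$. Switching from $a$ to $b$ at time $t'$ on $\{Z>y\}$ improves on the constant control $a$. This proves (i)(a).

**3.** We turn to (i)(b). Let $\theta$ be balanced, and suppose that some noisy control has $J_0<v$. Choose $T$ with $\mathsf EC_T+\bar\kappa<vT$. By Fubini's theorem, this inequality remains true with $W$ replaced by a suitable fixed path. That gives a noiseless control on $[0,T]$. Restarting it at every multiple of $T$ adds at most $\bar\kappa$ each time, so by stationarity the resulting noiseless control has $J_0<v$.

Conversely, let a noiseless control $A^\circ$ have $J_0<v$. Choose $T_0$ with $\mathsf EC_{T_0}(A^\circ,\theta)+2\bar\kappa<vT_0$. For $\delta=T_0/k$, put
$$
G_j=e_{A^\circ_{(j-1)\delta}}-u\quad(1\le j<k),\qquad G_0=G_k=0,
$$
and define $\Gamma$ as for a plan. As $k\to\infty$, the integral in (4) converges boundedly to $vT_0-\int_0^{T_0}I(A^\circ_t\ne\theta_t)\,dt$. The first and last jumps together cost at most $2\bar\kappa$.

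The other jumps cost at most $\bar\kappa N_{T_0}(A^\circ)$, which is integrable because $c_1>0$. On each path, for large $k$, they repeat the switches of $A^\circ$ in $(0,T_0)$ with a delay below $2\delta$. By right-continuity of $\theta$, they do so at the same cost. Dominated convergence therefore gives $\mathsf E\,\Gamma(\theta)>0$ for some $k$.

The gain is Lipschitz in $(G_j)$, and $G_j$ is $\mathcal G_{(j-1)\delta}$-measurable. By (A), there is a plan with $\mathsf E\,\Gamma(\theta)>0$. By stationarity, (6) with small $\varepsilon$ gives a noisy control with $J_0<v$. This proves (i)(b).

**4.** Let $S$ be in convex position and $c_1\lambda<v$. We construct a plan that works for all paths with jump rate at most $\lambda$. Put $\pi_j=\pi_{[(j-1)\delta,j\delta]}(x)$ for $j\ge1$, and $\pi_j=u$ for $j\le0$. For integers $k>L\ge1$, define
$$
G_j=\frac1L\sum_{i=j-L+1}^j\pi_i-u\quad(0\le j<k),\qquad G_k=0.
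$$
Write $N=N_{T_0}(x)$. The integrand in (4) is always at least $v-1$. It equals $v$ when $L\delta\le t<T_0$ and $x$ has no jump in $(t-2L\delta,t]$. So the integral is at least $vT_0-L\delta-2L\delta N$.

The jumps with $j\le L$ and $j=k$ together cost at most $2\bar\kappa$. For $L<j<k$ the jump is $(\pi_j-\pi_{j-L})/L$, and its cost is at most
$$
\frac{c_1}{L\delta}\int_{(j-1)\delta}^{j\delta}I(x_t\ne x_{t-L\delta})\,dt+\frac{c_2}L\bigl(1-\pi_j(x_{j\delta})\bigr).
$$
The first terms sum to at most $c_1N$. The second term vanishes unless $x$ jumps in $((j-1)\delta,j\delta]$. Hence
$$
\Gamma(x)\ge vT_0-L\delta-2\bar\kappa-(c_1+c_2/L+2L\delta)\,N_{T_0}(x).
$$
Choose $L$ large, then $\delta$ small, then $k$ large, so that
$$
\gamma:=v-\frac{L\delta+2\bar\kappa}{T_0}-(c_1+c_2/L+2L\delta)\lambda>0 .
$$
Apply Proposition 2 with $\varepsilon(T_0^{-1}+\lambda)=\gamma/2$. Then (5) gives (3) with $\varepsilon_0=\rho\gamma/2$, and (6) gives $J_0(A,\theta)\le v-\varepsilon_0$ whenever $\lambda(\theta)\le\lambda$. Thus $\hat c(\lambda,\mu)\ge v/\lambda$.

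**5.** For the opposite bound, let $S$ and $\mu\le\infty$ be arbitrary. Let $\theta$ be a stationary Markov chain with a symmetric irreducible generator $Q$. This signal is balanced. For $\alpha\ge0$, the matrix $\alpha-Q$ is invertible on $\mathbb R_0^S$. Put
$$
g^\alpha_b=(\alpha-Q)^{-1}(e_b-u),\qquad g^\alpha_{ab}=g^\alpha_b-g^\alpha_a .
$$
Consider a control with $\mathsf EN_T(A)<\infty$ for all $T$; any other control has $J_0=\infty$. Dynkin's formula for the bounded process $g^0_{A_t}(\theta_t)$ gives
$$
\mathsf E\int_0^T\Bigl(I(A_t=\theta_t)-\frac1m\Bigr)dt=\mathsf E\sum_{\tau_n\le T}g^0_{a_nb_n}(\theta_{\tau_n})+O(1).
$$
Therefore
$$
\mathsf EC_T\ge vT+\mathsf E\sum_{\tau_n\le T}\bigl(c_1-g^0_{a_nb_n}(\theta_{\tau_n})\bigr)-O(1). \tag{12}
$$

If all transition rates equal $\lambda/(m-1)$, then $\lambda(\theta)=\lambda$ and $g^0_{ab}=(v/\lambda)(e_b-e_a)$. So (12) gives $J_0\ge v$ for $c_1\ge v/\lambda$, that is, $\hat c(\lambda,\mu)\le v/\lambda$. Together with (1), this shows that $\hat c(\lambda,\infty)=v/\lambda$ for every $S$. Together with part 4, it completes the proof of (i).

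**6.** Suppose now that some $o\in S$ is a convex combination $\sum_{s\ne o}w_ss$. Then $m\ge3$. In the chain of part 5, let all transitions into and out of $o$ have rate $r>0$, and all other transitions have rate $r'>r$. Its jump rate is $v(2r+(m-2)r')$.

We show that the posterior probability of $o$ stays away from 1. The posterior law $p_t$ of $\theta_t$ is the normalisation of the strictly positive solution of
$$
d\tilde p_t(s)=(\tilde p_tQ)(s)\,dt+\mu\tilde p_t(s)\langle s,dX_t\rangle,\qquad\tilde p_0=u,
$$
and $p_\tau$ is the law of $\theta_\tau$ given $\mathcal F_\tau$ at finite stopping times (see [1, 13]). Put
$$
\Psi_t=\log p_t(o)-\sum_{s\ne o}w_s\log p_t(s).
$$
Normalisation does not affect $\Psi$. In Itô's formula the $dX$ terms cancel, because $o=\sum w_ss$. With $\|\cdot\|$ the Euclidean norm, this leaves
$$
\dot\Psi=\frac{\mu^2}2\sum_{s\ne o}w_s\|s-o\|^2+\frac{(pQ)(o)}{p(o)}-\sum_{s\ne o}w_s\frac{(pQ)(s)}{p(s)} .
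$$
Here $(pQ)(o)=r-mr\,p(o)$ and $(pQ)(s)\ge r-mr'p(s)$. By the inequality of arithmetic and geometric means, $\sum w_s/p(s)\ge e^\Psi/p(o)$. Thus
$$
\dot\Psi\le K+\frac r{p(o)}(1-e^\Psi),\qquad K=\frac{\mu^2}2\sum_{s\ne o}w_s\|s-o\|^2+m(r'-r).
$$
Since $\Psi_0=0$, we get $e^{\Psi_t}\le1+K/r$ for all $t$. Also $e^\Psi\ge p(o)/(1-p(o))$. Hence, almost surely for all $t$,
$$
p_t(o)\le\bar p:=\frac{r+K}{2r+K}<1. \tag{13}
$$

**7.** It remains to compute $g^\alpha_{ab}$ for this chain. Let $\bar e$ be the average of the $e_s$ over $s\ne o$. The vector $e_o-\bar e$ is an eigenvector of $Q$ with eigenvalue $-mr$. The vectors $e_s-\bar e$, $s\ne o$, have eigenvalue $-(r+(m-1)r')$. Put
$$
\beta_0=\frac1{\alpha+mr},\qquad\beta_1=\frac1{\alpha+r+(m-1)r'},\qquad\beta_2=\beta_1+\frac{\beta_0-\beta_1}{m-1},
$$
so that $\beta_1<\beta_2<\beta_0$. For $a,b\ne o$,
$$
g^\alpha_{ab}=\beta_1(e_b-e_a),\qquad g^\alpha_{ao}=-g^\alpha_{oa}=\beta_0(e_o-\bar e)+\beta_1(\bar e-e_a).
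$$
The vector $g^\alpha_{ao}$ equals $\beta_0$ at $o$ and is negative elsewhere. By (13),
$$
\langle p_t,g^\alpha_{ab}\rangle\le\beta_1,\qquad
\langle p_t,g^\alpha_{ob}\rangle\le\beta_2,\qquad
\langle p_t,g^\alpha_{ao}\rangle\le\bar p\beta_0. \tag{14}
$$

For $\alpha>0$, the strong Markov property gives $\mathsf E(R_\tau(a,b)\mid\mathcal F_\tau)=\langle p_\tau,g^\alpha_{ab}\rangle$ on $\{\tau<\infty\}$, for all $a,b\in S$. From (11), (14) and part 2 we obtain
$$
c_\alpha^*(\theta,\mu)\le\max(\beta_2,\bar p\beta_0)<\beta_0=\bar c(\theta)=c_\alpha^*(\theta,\infty).
$$

Now take $\alpha=0$ in the definition of the $\beta_i$. Condition the $n$th term of (12) on $\mathcal F_{\tau_n}$. The numbers of switches into and out of $o$ differ by at most one, so (14) yields
$$
c_0^*(\theta,\mu)\le\max\Bigl(\beta_1,\ \frac{\bar p\beta_0+\beta_2}2\Bigr). \tag{15}
$$
Keep $v(2r+(m-2)r')=\lambda$, and let $r$ increase to $\lambda/(m-1)$. Then $\beta_1<v/\lambda$ throughout, both $\beta_0$ and $\beta_2$ tend to $v/\lambda$, and $\bar p$ tends to a limit below 1. So the right side of (15) is eventually below $v/\lambda$. The inequality $\hat c(\lambda,\mu)\le c_0^*(\theta,\mu)$ holds by definition. With (1) and part 5, this proves (ii). ∎

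## Appendix: Signals that react to the noise

We prove Theorem 2. Let $Y=2\mu X+L^--L^+$ be the Skorokhod reflection of $2\mu X$ in $[-h,h]$, where $L^\pm$ increases only when $Y=\pm h$. Put $M=\tanh(Y/2)$ and $B=\tanh(h/2)$. By Itô's formula,
$$
dM=\mu(1-M^2)(dX-\mu M\,dt)+\tfrac12(1-B^2)(dL^--dL^+). \tag{16}
$$

Let $\mathcal L=\frac{\mu^2}2(1-y^2)^2\frac{d^2}{dy^2}$. On $[-B,B]$, take an even function $f$ with $\mathcal Lf=1$, and the odd function $g$ with
$$
g'(y)=\mu^{-2}\bigl((1-B^2)^{-1}-(1-y^2)^{-1}\bigr).
$$
Then
$$
\mathcal Lg=-y,\quad g'(\pm B)=0,\quad f'(B)=\frac{h+\sinh h}{2\mu^2}=\frac1{2\lambda},\quad\max|g|=g(B)=\frac{\sinh h-h}{2\mu^2}.
$$
We must show that $\tilde c=g(B)$. The equation $c_1=g(B)$ also appears, for a constant drift, as the threshold equation (4) of [14].

*Upper bound.* Let $\theta_0$ be uniform and independent of $W$. Let $\theta$ jump from $\pm1$ to $\mp1$ with intensity $\frac{1-B}2\,dL^\pm$. This signal is constructed jump by jump from $W$ and independent exponential variables. Its jumps do not accumulate, since $Y$ must cross $[-h,h]$ between any two of them.

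On a finite horizon, Girsanov's theorem gives an equivalent measure under which $X$ is a Brownian motion independent of $\theta_0$ and the exponential variables. Under that measure, given $X$, the signal is a Markov chain with the stated intensities. By the Bayes formula, the unnormalised posterior weights of $\pm1$ satisfy
$$
d\tilde p^\pm=\pm\mu\tilde p^\pm\,dX\pm\tfrac{1-B}2\,(\tilde p^-dL^--\tilde p^+dL^+).
$$
Since $\frac{1-B}2=(1+e^h)^{-1}$, the difference $\Delta=\log(\tilde p^+/\tilde p^-)-Y$ solves
$$
d\Delta=\Bigl(1-\frac{1+e^{h+\Delta}}{1+e^h}\Bigr)dL^+-\Bigl(1-\frac{1+e^{h-\Delta}}{1+e^h}\Bigr)dL^-,\qquad\Delta_0=0 .
$$
By Gronwall's inequality, $\Delta\equiv0$. Hence $M$ is the posterior mean of $\theta$, and $X-\mu\int M\,dt$ is an $(\mathcal F_t)$-Brownian motion.

It follows that $\mathsf EN_T(\theta)=\frac{1-B^2}4\mathsf E(L_T^++L_T^-)$. Applying Itô's formula to $f(M)$ gives
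$$
\mathsf Ef(M_T)-f(0)=T-\lambda^{-1}\mathsf EN_T(\theta),
$$
so $\lambda(\theta)=\lambda$. For any control with $J_0<\infty$, applying Itô's formula to $A\,g(M)$ gives
$$
\mathsf E\int_0^TA_t\theta_t\,dt=\mathsf E\int_0^TA_tM_t\,dt\le2g(B)\,\mathsf EN_T(A)+O(1).
$$
Thus $J_0\ge1/2$ for all controls when $c_1\ge g(B)$, and $\tilde c\le g(B)$.

*Lower bound.* Let $A$ start at 1 and take the sign of the barrier last visited by $Y$. Consider any reacting signal with $\lambda(\theta)\le\lambda$. With primes denoting derivatives in $y$, define
$$
V(y,a)=-\tfrac B2f(y)-\tfrac a2g(y),\qquad U(y,a,s)=V(y,a)+(s-y)V'(y,a).
$$
We have $\mathcal LV=(ay-B)/2\le0$ and $V'(\pm B,a)=\mp B/(4\lambda)$. Hence $|V'|\le B/(4\lambda)$. For $s=\pm1$, differentiation gives
$$
\mathcal LU+\mu^2(1-y^2)(s-y)U'=\mathcal LV+(s-y)(\mathcal LV)'=\frac{as-B}2 .
$$
By (16), the bounded process $U(M,A,\theta)$ therefore has drift $(A\theta-B)/2$ between jumps. Reflection contributes nothing, since it occurs only when $M=AB$, and $U'(aB,a,s)=(s-aB)V''(aB,a)=0$. A jump of $\theta$ raises the process by at most $B/(2\lambda)$. A switch of $A$ lowers it by exactly $g(B)$. Taking expectations, we find
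$$
\mathsf E\int_0^TI(A_t\ne\theta_t)\,dt+g(B)\,\mathsf EN_T(A)\le\frac T2+\frac B{2\lambda}\bigl(\mathsf EN_T(\theta)-\lambda T\bigr)+O(1).
$$

Suppose $W$ rises by more than $h/\mu+\mu/2$ in the first half of a unit interval and falls by more than that in the second half. Then $Y$ visits both barriers, so $A$ switches. This event has a probability $p_0>0$ that does not depend on the signal. For $c_1<g(B)$ we conclude that
$$
J_0(A,\theta)\le\tfrac12-(g(B)-c_1)\,p_0
$$
for all reacting signals with $\lambda(\theta)\le\lambda$. Hence $\tilde c\ge g(B)$. ∎
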